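\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal{X}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}

\title{Short Proofs for Optimal Branching of Convex Relaxations\\ in Neural Network Robustness Certification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give short proofs of the main results of Anderson, Ma, Li, and Sojoudi on branching for ReLU network certification. They showed that a closed-form rule minimizes a worst-case bound on the error of the branched linear programming (LP) relaxation, and that minimizing the actual error is NP-hard. We obtain the branching theorem, together with the error bounds behind it, in a few lines by comparing the relaxation with the network at one and the same input. The resulting bound is stronger than the original and is sharp. We replace the five-step, three-layer hardness reduction by a one-layer reduction from vertex cover in which the relaxation error is always $0$ or $1$. Hardness therefore holds at every depth, with tight preactivation bounds, and for every approximation factor. Finally, the same comparison gives a short proof of a stronger form of their error bound for the semidefinite programming (SDP) relaxation.
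\end{abstract}

\section{Introduction}

A neural network used in a safety-critical system must behave correctly on every input that noise or an adversary can produce. Certifying this amounts to maximizing a linear function of the output over a set of inputs, which is NP-hard for ReLU networks \citep{katz2017}. It is therefore common to solve a convex relaxation instead, such as the LP of \citet{ehlers2017} and \citet{wong2018} or the SDP of \citet{raghunathan2018}. When the relaxation is too loose, one divides the input set and solves it again on each part.

\citet{anderson2025} asked how this division should be chosen. Their main theorem gives, for one hidden layer, the neuron whose split minimizes a worst-case bound on the LP error (their Theorem~8, resting on their Theorem~6 and Lemma~7). They justify the use of a bound by proving that it is NP-hard to choose a prescribed number of neurons so as to minimize the actual error (their Proposition~10). They also give a parallel analysis of the SDP. We reprove these results from the definitions. The only outside facts we use are the NP-completeness of vertex cover and, in the appendix, of clique \citep{karp1972}.

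\subsection{Branch-and-Bound Certification}

The worst-case approach to choosing a split originates in the conference paper \citet{anderson2020}. We know of no proofs of the results above beyond those in that paper and its journal version, which are the closest earlier work.

The ingredients of our error bounds are familiar from algorithms. Branch-and-bound verifiers evaluate the network at the relaxed optimizer to obtain a feasible value, and the intercept of the relaxed ReLU constraint enters the dual bound of \citet{wong2018} and the branching heuristics derived from it \citep{bunel2020,depalma2021}. Recently, \citet{li2026} used the weighted gap between the relaxed and exact activations at a relaxed optimizer as a branching heuristic. The Gram vector description of the SDP is due to \citet{raghunathan2018} and was developed by \citet{zhang2020}. We claim none of these ideas. Our observation is that they make most of the original analysis unnecessary.

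Graph problems have also been used to show that verification itself is hard with one hidden layer, for example cut problems by \citet{froese2024} and vertex cover by \citet{nguyen2026}. There the combinatorial solution is encoded by an input to the network. In our reductions it is encoded by the set of neurons that are split, as in the Min-$\mathcal{K}$-Union reduction of \citet{anderson2025}.

\subsection{Contributions}

The simplifications are as follows.
\begin{enumerate}
\item The original LP analysis compares the relaxed optimizer with the true optimizer. It solves an auxiliary optimization over pairs of inputs for each neuron and each sign of the cost, and then applies the result to each part of the partition. We use a single input. One inequality then covers all partitions along neurons, with no auxiliary problem and no case analysis (Lemma~\ref{lem:lp} and Theorem~\ref{thm:lp}).
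\item The original hardness proof builds a three-layer network with deliberately loose preactivation bounds, and solves two partitioned LPs by tracking upper bounds and feasible points through the layers. We use one layer with tight bounds, and read the value of the partitioned LP off the columns of the weight matrix (Theorem~\ref{thm:hard}).
\item For the SDP error bound, the single-input comparison leaves only two norm estimates to be made (Theorem~\ref{thm:sdp}).
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:problem} defines the certification problem and its relaxations. Section~\ref{sec:lp} proves the LP branching theorem and the hardness result. Section~\ref{sec:sdp} treats the SDP, and Section~\ref{sec:conclusions} concludes. The appendix shows that hardness persists when the input set is a cube; nothing else depends on it.

\subsection{Notations}

For $a\in\R$, we write $a^+=\relu(a)=\max\{a,0\}$ and $a^-=\max\{-a,0\}$, so that $|a|=a^++a^-$. On vectors, $\relu$, the product $\odot$, and inequalities act coordinate by coordinate. The all-ones vector is $\mathbf{1}$. For a norm $\|\cdot\|$, the dual norm is $\|\cdot\|_*$ and the diameter of a set $\X$ is $d_{\|\cdot\|}(\X)$.

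\section{Problem Statement}
\label{sec:problem}

\subsection{The Robustness Certification Problem}

Let $f(x)=\relu(Wx)$ be a network with one hidden layer, where $W\in\R^{n_z\times n_x}$ has rows $w_1^\top,\dots,w_{n_z}^\top$. Biases may be included through a constant input coordinate. Given a nonempty compact convex polytope $\X\subseteq\R^{n_x}$ and a cost vector $c\in\R^{n_z}$, the certification problem is to bound
\[
\phi^*=\max_{x\in\X}c^\top f(x)
\]
from above. Both of our error bounds start from the following comparison: if $x\in\X$ and $z\ge f(x)$, then
\begin{equation}
c^\top z-\phi^*\le c^\top(z-f(x))\le\sum_{k=1}^{n_z}c_k^+\,(z_k-f_k(x)).
\label{eq:compare}
\end{equation}

\subsection{LP Relaxation of the Network Constraints}

Fix preactivation bounds $l,u\in\R^{n_z}$ with $l\le Wx\le u$ on $\X$. As in \citet{anderson2020,anderson2025}, they are taken to satisfy $l_k\le0\le u_k$ and $l_k<u_k$. We call the bounds \emph{tight} if each $l_k$ and each $u_k$ is a value of $w_k^\top x$ on $\X$. The chord of $\relu$ over $[l_k,u_k]$ has slope and intercept
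\[
\lambda_k=\frac{u_k}{u_k-l_k}\in[0,1],\qquad h_k=\frac{-u_kl_k}{u_k-l_k}\ge0.
\]
The LP relaxation replaces the constraint $z=f(x)$ by
\begin{equation}
(w_k^\top x)^+\le z_k\le\lambda_kw_k^\top x+h_k\quad\text{for all }k.
\label{eq:triangle}
\end{equation}

To \emph{split} a set $\J\subseteq\{1,\dots,n_z\}$ of neurons is to partition $\X$ according to whether $w_k^\top x\ge0$ or $w_k^\top x<0$ for each $k\in\J$. On each part, one of $l_k,u_k$ is replaced by $0$ for every $k\in\J$, which turns \eqref{eq:triangle} into the exact constraint $z_k=f_k(x)$. The largest of the resulting LP values is therefore
\begin{equation}
\phi_\J=\max\{c^\top z: x\in\X,\ \text{\eqref{eq:triangle} holds},\ z_k=f_k(x)\text{ for all }k\in\J\}.
\label{eq:partitioned}
\end{equation}
The \emph{relaxation error} is $\Delta_\J=\phi_\J-\phi^*\ge0$. Thus $\Delta_\emptyset$ is the error without branching, and $\Delta_{\{i\}}$ is the error after branching on neuron $i$. For a network with $K$ layers, every layer is relaxed as in \eqref{eq:triangle}, the set $\J$ consists of first-layer neurons, and $\phi_\J$ and $\Delta_\J$ are defined in the same way.

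\subsection{SDP Relaxation of the Network Constraints}

Fix input bounds with $\underline{x}\le x\le\overline{x}$ on $\X$. The SDP value $\phi_{\mathrm{SDP}}$ is the supremum of $c^\top P_z$ over the positive semidefinite matrices
\[
P=\begin{bmatrix}1&P_x^\top&P_z^\top\\P_x&P_{xx}&P_{xz}\\P_z&P_{xz}^\top&P_{zz}\end{bmatrix}
\]
that satisfy $P_x\in\X$, $P_z\ge\relu(WP_x)$, and
\begin{equation}
\diag(P_{xx})\le(\underline{x}+\overline{x})\odot P_x-\underline{x}\odot\overline{x},\qquad
\diag(P_{zz})=\diag(WP_{xz}).
\label{eq:sdp}
\end{equation}

\section{Partitioned LP Relaxation}
\label{sec:lp}

\subsection{Worst-Case Relaxation Bound}

We first bound the error for an arbitrary set of split neurons.

\begin{lemma}[Partitioned relaxation bound]
\label{lem:lp}
For a network with one hidden layer and every $\J\subseteq\{1,\dots,n_z\}$, it holds that
\begin{equation}
\Delta_\J\le\sum_{k\notin\J}c_k^+h_k.
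\label{eq:lpbound}
\end{equation}
\end{lemma}

\begin{proof}
Let $(x,z)$ be optimal in \eqref{eq:partitioned}. Since $0\le\lambda_k\le1$, we have $\lambda_kw_k^\top x\le(w_k^\top x)^+=f_k(x)$. Hence \eqref{eq:triangle} gives $0\le z_k-f_k(x)\le h_k$, and this difference is $0$ for $k\in\J$. Now apply \eqref{eq:compare}.
\end{proof}

The proof also applies, part by part, if the bounds of the unsplit neurons are tightened after splitting, because $h_k$ cannot increase when $l_k$ or $u_k$ moves toward $0$.

\subsection{LP Branching Scheme}

We can now prove the main theorem. Its three parts are Theorem~6, Lemma~7, and Theorem~8 of \citet{anderson2025}.

\begin{theorem}[Worst-case optimal LP branching]
\label{thm:lp}
Consider a network with one hidden layer and any norm $\|\cdot\|$ on $\R^{n_x}$. Put
\[
m_k=\min\{\|w_k\|_*\,d_{\|\cdot\|}(\X),\,u_k\},\qquad
b_k=c_k^+\frac{u_k}{u_k-l_k}(m_k-l_k)+c_k^-m_k.
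\]
\begin{enumerate}
\item[(i)] Without branching, $\Delta_\emptyset\le\sum_kb_k$.
\item[(ii)] After branching on neuron $i$, $\Delta_{\{i\}}\le B(i):=|c_i|m_i+\sum_{k\ne i}b_k$.
\item[(iii)] The neurons that minimize this bound are given by
\[
\argmin_iB(i)=\argmin_i\ c_i^+\frac{l_i}{u_i-l_i}(u_i-m_i).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Since $m_k\ge0$, we have $b_k=c_k^+(\lambda_km_k+h_k)+c_k^-m_k\ge c_k^+h_k$. So (i) and (ii) follow from \eqref{eq:lpbound} with $\J=\emptyset$ and $\J=\{i\}$. For (iii), subtract from $B(i)$ a quantity that does not depend on $i$:
\[
B(i)-\sum_kb_k=|c_i|m_i-b_i=c_i^+\big((1-\lambda_i)m_i-h_i\big)=c_i^+\frac{l_i}{u_i-l_i}(u_i-m_i).\qedhere
\]
\end{proof}

\begin{remark}[Sharpness]
The norm and the diameter entered only through $m_k\ge0$. The bound \eqref{eq:lpbound}, which omits them, is an equality whenever $x=0$ maximizes $c^\top f$ over $\X$. Indeed, in that case $\phi^*=0$, and \eqref{eq:partitioned} admits the point with $x=0$, with $z_k=h_k$ if $k\notin\J$ and $c_k>0$, and with $z_k=0$ otherwise. Taking $\X=\{0\}$ shows that \eqref{eq:lpbound} is the exact worst case over all instances with cost $c$ for which $l,u$ are valid bounds. This worst case is minimized by splitting the neurons with the largest values of $c_k^+h_k$. That is the rule that \citet{anderson2025} use in their experiments as an approximation to (iii).
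\end{remark}

\subsection{Optimal Partitioning is NP-Hard}

We turn from the worst-case error to the actual error. Given a network, a polytope $\X$, a cost vector, preactivation bounds, and an integer $n_p$, the \emph{optimal partitioning problem} of \citet{anderson2025} is to find a set $\J$ of first-layer neurons that solves
\begin{equation}
\text{minimize}\quad\phi_\J\qquad\text{subject to}\quad|\J|=n_p.
\label{eq:opt}
\end{equation}
This is the same as minimizing $\Delta_\J$. We reduce from the following NP-complete problem.

\begin{definition}[Vertex cover problem \citep{karp1972}]
Given a simple graph $G=(V,E)$ with at least one edge and a positive integer $n_p\le|V|$, decide whether some set of $n_p$ vertices meets every edge.
\end{definition}

The first assertion below contains Proposition~10 of \citet{anderson2025}.

\begin{theorem}[NP-hardness of optimal partition]
\label{thm:hard}
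For every fixed number of layers $K\ge1$, problem \eqref{eq:opt} is NP-hard, even with $c=\mathbf{1}$ and tight preactivation bounds. It is also NP-hard to find a feasible $\J$ whose error $\Delta_\J$ is within any given factor of the minimum.
\end{theorem}

\begin{proof}
Let $K=1$. Given $G$ and $n_p$, take one neuron for each $v\in V$ and one input coordinate for each $a\in V\cup E$. Let $\X=\{x\ge0:\mathbf{1}^\top x=1\}$, $c=\mathbf{1}$, and
\[
W_{va}=\begin{cases}
3&\text{if }a=v,\\
1&\text{if $a$ is an edge containing $v$},\\
-3&\text{otherwise}.
\end{cases}
\]
The tight bounds are $l_v=-3$ and $u_v=3$, so every chord is $t\mapsto(t+3)/2$. Taking each $z_v$ as large as \eqref{eq:partitioned} allows gives
\[
\phi_\J=\max_{x\in\X}\bigg(\sum_{v\in\J}(w_v^\top x)^++\sum_{v\notin\J}\frac{w_v^\top x+3}{2}\bigg).
\]
This function of $x$ is convex, so it is maximized at a corner of the simplex, where $Wx$ is a column of $W$. An entry $-3$ contributes $0$ and an entry $3$ contributes $3$, whether or not its neuron is split. An entry $1$ contributes $1$ if its neuron is split and $2$ if it is not. Thus the column of a vertex has value $3$, and the column of an edge $a$ has value $4-|a\cap\J|$. In particular $\phi^*=\phi_V=3$, and
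\[
\Delta_\J=\begin{cases}0&\text{if $\J$ meets every edge},\\1&\text{otherwise}.\end{cases}
\]
Hence, if $G$ has a vertex cover of size $n_p$, then every solution of \eqref{eq:opt}, exact or approximate, is one. Checking whether the returned set meets every edge therefore decides the vertex cover problem.

For $K>1$, append $K-1$ layers with identity weights and the tight bounds $0$ and $3$. Their chord is $t\mapsto t$, so \eqref{eq:triangle} forces each of them to copy its input, and no value changes.
\end{proof}

Problem \eqref{eq:opt} allows any polytope, but the original reduction happens to use a cube, the most common input set in practice. One layer suffices for this case too.

\begin{proposition}[NP-hardness over a cube]
\label{prop:cube}
For every fixed $K\ge1$, problem \eqref{eq:opt} is NP-hard with $\X=[-1,1]^{n_x}$, $c=\mathbf{1}$, and tight preactivation bounds.
\end{proposition}

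\begin{proof}
See Appendix~\ref{sec:cube}.
\end{proof}

\section{Partitioned SDP Relaxation}
\label{sec:sdp}

\subsection{Worst-Case Relaxation Bound}

The comparison \eqref{eq:compare} applies equally to the SDP. Let $q=\max_j\max\{|\underline{x}_j|,|\overline{x}_j|\}$. We use the same normalization of the weights as \citet{anderson2025}.

\begin{theorem}[Worst-case relaxation bound for SDP]
\label{thm:sdp}
For a network with one hidden layer and $\|w_k\|_1=1$ for all $k$, it holds that
\[
\phi_{\mathrm{SDP}}-\phi^*\le q\sum_{k=1}^{n_z}c_k^+.
\]
\end{theorem}

\begin{proof}
Write a feasible $P$ as the Gram matrix of vectors $e,X_1,\dots,X_{n_x},Z_1,\dots,Z_{n_z}$, so that $\|e\|_2=1$. Completing the square in the first constraint of \eqref{eq:sdp} gives $\|X_j-\frac12(\underline{x}_j+\overline{x}_j)e\|_2\le\frac12(\overline{x}_j-\underline{x}_j)$. Hence
\[
\|X_j\|_2\le\tfrac12|\underline{x}_j+\overline{x}_j|+\tfrac12(\overline{x}_j-\underline{x}_j)=\max\{|\underline{x}_j|,|\overline{x}_j|\}\le q.
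\]
The second constraint then gives $\|Z_k\|_2^2=\sum_jW_{kj}X_j^\top Z_k\le q\|Z_k\|_2$, so $(P_z)_k=e^\top Z_k\le q$. Since $f\ge0$, applying \eqref{eq:compare} to $x=P_x$ and $z=P_z$ finishes the proof.
\end{proof}

This implies Theorem~19 of \citet{anderson2025}, whose right-hand side is ours plus the nonnegative sum $\sum_kc_k^-m_k$, with $m_k$ as in Theorem~\ref{thm:lp}. They drop that sum as an approximation when designing their branching rule. Theorem~\ref{thm:sdp} shows that the bound remains valid without it.

\subsection{SDP Branching Scheme}

For completeness, we record the two branching statements that accompany this bound (their Lemma~14 with Theorem~16, and their Theorem~20). These arguments are condensed forms of the original ones.

\begin{proposition}[Coordinate-wise SDP branching]
\label{prop:sdp}
\leavevmode
\begin{enumerate}
\item[(i)] Suppose that one side of the box $[\underline{x},\overline{x}]$ is written as a union of $p$ intervals, giving boxes $[\underline{x}^{(r)},\overline{x}^{(r)}]$ for $r=1,\dots,p$. Every $P$ feasible for one of these boxes satisfies
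\[
0\le\tr(P_{xx})-\|P_x\|_2^2\le\frac14\sum_j\max_r\big(\overline{x}^{(r)}_j-\underline{x}^{(r)}_j\big)^2,
\]
and the uniform division minimizes the right-hand side.
\item[(ii)] Suppose that exactly one of the $2n_x$ endpoints $\underline{x}_j,\overline{x}_j$ has absolute value $q$. Bisecting its coordinate lowers $q$ strictly on one half and leaves it unchanged on the other. Bisecting any other coordinate leaves $q$ unchanged on both halves.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $t=(P_x)_j$. On box $r$, positive semidefiniteness and \eqref{eq:sdp} give
\[
0\le(P_{xx})_{jj}-t^2\le\big(\overline{x}^{(r)}_j-t\big)\big(t-\underline{x}^{(r)}_j\big)\le\tfrac14\big(\overline{x}^{(r)}_j-\underline{x}^{(r)}_j\big)^2.
\]
Summing over $j$ gives the bound. Only the term of the divided side depends on the division. One of the $p$ intervals has at least $1/p$ of the length of that side, and in the uniform division none has more.

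(ii) Passing to a half replaces one endpoint by a midpoint, whose absolute value is less than $q$. So $q$ changes, and then decreases, exactly when the replaced endpoint is the one that attains it.
\end{proof}

\begin{remark}
Theorem~20 of \citet{anderson2025} assumes only that the two endpoints of a maximizing coordinate differ in absolute value. Its strict decrease also requires that coordinate to be unique, as in (ii). For the box $[0,1]^2$, either bisection leaves $q=1$ on both halves.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

The LP branching theorem of \citet{anderson2025} follows from the fact that a relaxed activation exceeds the exact activation at the same input by at most the intercept of its chord. The same comparison handles the SDP. The hardness of optimal partitioning is already present in one layer, where choosing the splits that remove the relaxation error means choosing a vertex cover. The error bounds here, like the original ones, concern a single hidden layer.

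\appendix

\section{Proof of Proposition \ref{prop:cube}}
\label{sec:cube}

The argument uses the standard link between cuts and the $\infty\to1$ norm of a matrix; see, for example, \citet{rohn2000}.

\begin{proof}
It is NP-complete to decide whether a simple graph $G=(V,E)$ has a clique of a given size $n_p$ \citep{karp1972}. We may assume that $G$ has no isolated vertex and that $3\le n_p\le|V|$. It suffices to treat $K=1$, since identity layers can be appended as before.

Let $W\in\R^{V\times E}$ be an oriented incidence matrix of $G$: the column of an edge has $+1$ at one endpoint, $-1$ at the other, and zeros elsewhere. Let $\X=[-1,1]^E$ and $c=\mathbf{1}$. The tight bounds at neuron $v$ are $\pm d_v$, where $d_v$ is the degree of $v$, so its chord is $t\mapsto(t+d_v)/2$. Since $t^+=(t+|t|)/2$ and the rows of $W$ sum to zero,
\[
2\phi_\J=\max_{x\in\X}\sum_{v\in\J}|w_v^\top x|+\sum_{v\notin\J}d_v.
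\]
Let $s$ range over the vectors that are $\pm1$ on $\J$ and $0$ elsewhere. The first term equals $\max_s\max_{x\in\X}s^\top Wx=\max_s\|W^\top s\|_1$. Counting the second term edge by edge, we find
\[
2\phi_\J=\max_s\sum_{\{v,v'\}\in E}\big(|s_v-s_{v'}|+2-|s_v|-|s_{v'}|\big).
\]
A summand is $0$ if $s_v=s_{v'}\ne0$ and is $2$ otherwise. Therefore $\phi_\J=|E|-\beta(G[\J])$, where $G[\J]$ is the subgraph induced by $\J$, and $\beta(H)$ is the least number of monochromatic edges in a two-coloring of the vertices of $H$.

Among graphs on $n_p\ge3$ vertices, the complete graph is the only maximizer of $\beta$. Indeed, an optimal coloring of the complete graph gives two vertices the same color. If $H$ is not complete, permute the vertices so that these two are nonadjacent in $H$; the coloring then has strictly fewer monochromatic edges in $H$. Consequently, if $G$ has a clique of size $n_p$, then every solution of \eqref{eq:opt} is one, and inspecting the returned set decides the clique problem.
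\end{proof}

\end{document}
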